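\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\smallskip\noindent}
\newcommand{\fin}{\hfill$\diamond$}

\numberwithin{equation}{section}

\begin{document}
\title[Replicating joint reinsurance treaties]{Replicating joint reinsurance treaties\\ by classical contracts}
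\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which reinsurance treaties on several lines can be assembled from classical contracts, that is, by repeated pooling, quota shares and stop-loss covers. For integrable claims and an arbitrary, possibly random, target treaty we prove a duality formula. The infimum of the expected shortfall of such constructions equals the supremum of the increase in total capital caused by the target, over all submodular capacities dominated by the underlying probability. We deduce that every no-sabotage treaty on two lines can be replicated to any precision, and so can the net losses of every treaty that is efficient for the convex order in an acyclic market. On four lines there is a no-sabotage treaty that cannot be replicated. As the number of lines grows, the worst-case error for two-party no-sabotage treaties tends to one half of the expected claims, which a plain 50\% quota share already guarantees. Finally, there is no $k$ for which the no-sabotage treaties on at most $k$ lines generate all others, even if retrocession cycles and limits are allowed.
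\end{abstract}
\maketitle

\section{Introduction}
Quota shares and stop-loss covers have been at the centre of reinsurance theory since de Finetti \cite{deFinetti}, Borch \cite{Borch} and Arrow \cite{Arrow}; see \cite{ABT} for a survey. For a single loss their role is well understood. Every contract satisfying the no-sabotage condition of Huberman et al.\ \cite{HMS}, under which no party gains from a larger claim, is a mixture of layers. Risk-averse parties need nothing else, by the comonotone improvement theorem of Landsberger \& Meilijson \cite{LM}; see Carlier et al.\ \cite{CDG} for vector-valued risks and Blier-Wong \& Lauzier \cite{BL} for constraints. For several lines of business, one usually lets each indemnity depend on its own claim only, as in Guerra \& Moura \cite{GM} and B\"auerle \& Glauner \cite{BG}. Networks of classical contracts, including retrocession spirals, are studied by Klages-Mundt \& Minca \cite{KM}.

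Acciaio, Albrecher \& Garc\'ia Flores \cite{AAG} removed the restriction to the own claim. In their optimal transport formulation, the indemnity on each line may depend on all claims, and also on external randomness. They found that such \emph{joint} treaties can improve considerably on de Finetti's quota shares, and Shyamalkumar \& Wang \cite{SW} have since treated further risk measures by convex duality. It is also pointed out in \cite{AAG} that joint treaties may be hard to place with separate reinsurers. This raises the question of whether they are new instruments at all. Classical contracts can be chained: one may pool two losses, cede a layer of the sum, pool the remainder with a third loss, and so on. We call such a chain a \emph{programme}. Given the claims $X=(X_1,\ldots,X_n)$ and the amounts $Y=(Y_1,\ldots,Y_m)$ that a target treaty assigns to $m$ parties, the replication problem is
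\begin{equation}\tag{B}
\text{minimize the basis risk }\ \bbE\sum_{j}(Y_j-G_j(X))_+\quad\text{over programmes }G.
\end{equation}
Unlike in the spanning of payoffs by options \cite{Ross}, there are no short positions here, and no loss can be ceded twice. Programmes may be arbitrarily long, so that it is not obvious how to bound the value of (B) from below.

We relate (B) to a question about capital. Let $\rho_\phi$ be the Choquet integral with respect to a submodular capacity $\phi$. Up to normalization, this is a coherent and comonotone additive risk measure, which need not be law-invariant. Consider the problem
\begin{equation}\tag{C}
\text{maximize }\ \sum_{j}\rho_\phi(Y_j)-\sum_{i}\rho_\phi(X_i)\quad\text{over submodular capacities }\phi\le\bbP.
\end{equation}

Our central result, Theorem~\ref{thm:duality}, is that (B) and (C) have the same value for all non-negative integrable $X$ and $Y$. Hence a treaty is a limit of programmes exactly when it increases total capital under no risk measure of this kind. We use this in both directions. On the positive side, all no-sabotage treaties on two lines are limits of programmes (Proposition~\ref{prop:two}). Moreover, in an acyclic market with any number of lines and participants, every random joint treaty can be improved in convex order to one whose net losses are a limit of programmes (Theorem~\ref{thm:efficient}). This extends the comonotone improvement theorem to several lines, and shows that classical contracts can deliver the gains that joint treaties offer to risk-averse parties. On the negative side, the no-sabotage condition does not ensure replicability once there are four lines (Example~\ref{ex:four}). For two parties and many lines, the worst-case basis risk approaches the bound given by a 50\% quota share (Theorem~\ref{thm:half}). Nor can all no-sabotage treaties be obtained by adding further no-sabotage building blocks with a bounded number of lines (Theorem~\ref{thm:nobasis}). We leave open whether all no-sabotage treaties on three lines are replicable.

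The closest earlier work that we know of comes from discrete optimization. \v{Z}ivn\'y, Cohen \& Jeavons \cite{ZCJ} studied the maps of $\{0,1\}^n$ that preserve the number of ones and do not increase the Hamming distance. These are the binary analogues of no-sabotage treaties. To show that some submodular functions cannot be expressed by graph cuts, they exhibited such a map, with $n=5$, that violates the analogue of our capital inequality. The mere existence of non-replicable no-sabotage treaties is thus implicit in their paper. The qualitative form of our duality (Corollary~\ref{cor:criterion}) is a real-valued relative of the Galois correspondence for weighted clones \cite{CCCJZ}, and our passage from a dual solution to a sequence of elementary steps resembles the proof sequences of \cite{ANS}. For networks of increasing integer maps in which copying is allowed, a few simple gates are universal \cite{HLW}. To our knowledge, the exact formula for the basis risk and Theorems~\ref{thm:efficient}, \ref{thm:half} and \ref{thm:nobasis} are new.

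\medskip
\noindent{\bf Notations.} For a vector $x$ we write $|x|=\sum_i|x_i|$, and for a finite set $U$ we write $|U|$ for its cardinality. Inequalities, minima $\wedge$, maxima $\vee$ and positive parts of vectors are taken by components. Increasing means non-decreasing. For integrable random variables, $Z'\cx Z$ means that $\bbE[u(Z')]\le\bbE[u(Z)]$ for all convex Lipschitz functions $u$. This is the usual convex order.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:link} explains informally why capital requirements govern replication, and Section~\ref{sec:form} gives the definitions. The duality is proved in Section~\ref{sec:duality}. Section~\ref{sec:efficient} contains the positive results and Section~\ref{sec:limits} the two main negative ones, with one construction deferred to the appendix. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} lists open questions.

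\section{The link between replication and capital requirements}\label{sec:link}

\noindent{\bf Joint treaties that are programmes.}
A treaty in which the indemnities depend on several claims may still be a short chain of classical contracts.

\begin{example}\label{ex:deFinetti}
The solution of de Finetti's problem in \cite[Example 6.1]{AAG} cedes
\[
R_i(x)=(T_i-k_i)_+\wedge x_i,\qquad T_i=x_i+\cdots+x_n,
\]
on line $i$, for certain constants $0=k_0\le k_1\le\cdots\le k_n$. With $T_{n+1}=0$ we have $x_i-R_i(x)=T_i\wedge k_i-T_{i+1}\wedge k_i$, so the insurer retains $\sum_i(T_i\wedge k_i-T_i\wedge k_{i-1})$ in total.

Now put $y_n=x_n$ and, for $i=n,\ldots,1$, cut $y_i$ into three layers. The part above $k_i$ is ceded, the part between $k_{i-1}$ and $k_i$ is retained, and for $i>1$ the part below $k_{i-1}$ is pooled with $x_{i-1}$ to form $y_{i-1}$. By downward induction, $y_i\wedge k_i=T_i\wedge k_i$. This programme therefore reproduces the total losses of both parties. \fin
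\end{example}

\noindent{\bf An obstruction.}
Suppose that every position is backed by capital according to a coherent and comonotone additive risk measure. A quota share or a stop-loss cover splits a position into two comonotone parts, and leaves total capital unchanged. Pooling can only reduce it. So no programme increases total capital, however long it is.

\medskip
\noindent{\bf Why there is no other obstruction.}
With finitely many scenarios, every position can be cut into layers that pay a fixed amount on some event. Pooling the layers $\varepsilon1_U$ and $\varepsilon1_V$ and applying a stop-loss cover with retention $\varepsilon$ has the effect
\begin{equation}\label{eq:uncross}
(\varepsilon1_U,\ \varepsilon1_V)\ \longmapsto\ (\varepsilon1_{U\cup V},\ \varepsilon1_{U\cap V}).
\end{equation}
The prices of layers under which this exchange never creates value are precisely the submodular set functions. They play the part that Kantorovich potentials play in optimal transport. Linear programming then tells us how much of each exchange to perform, but not in which order, and an exchange may require a layer that has not yet been produced. We deal with this by borrowing a small amount of every layer and proceeding in small steps.

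\section{Problem formulation}\label{sec:form}

\begin{definition}
A treaty with $n$ lines and $m$ parties is a map $F:\bbR^n_+\to\bbR^m_+$ with $|F(x)|=|x|$ for all $x$. It is monotone, or satisfies the no-sabotage condition, if $x\le y$ implies $F(x)\le F(y)$.
\end{definition}

For a monotone treaty we have, as in \cite{CT},
\begin{equation}\label{eq:contr}
|(F(x)-F(y))_+|\le|F(x\vee y)-F(y)|=|(x-y)_+|,
\end{equation}
and hence $|F(x)-F(y)|\le|x-y|$. A two-party treaty has the form $F(x)=(|x|-f(x),f(x))$, where $f$ is the total indemnity. The monotone ones correspond to the functions $f$ with
\begin{equation}\label{eq:nosab}
f(0)=0,\qquad 0\le f(y)-f(x)\le|y-x|\quad\text{for }x\le y.
\end{equation}
Each of them comes from a contract in the sense of \cite{AAG}: allocate to line $i$ the amount $f(x_1,\ldots,x_i,0,\ldots,0)-f(x_1,\ldots,x_{i-1},0,\ldots,0)$, which lies in $[0,x_i]$.

\begin{definition}
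A programme is a treaty obtained from the list $(x_1,\ldots,x_n)$ by reordering and by finitely many successive operations of the following kinds:
\begin{itemize}
\item[(i)] pooling, which replaces two entries $z,z'$ by $z+z'$;
\item[(ii)] a quota share, which replaces $z$ by $\alpha z$ and $(1-\alpha)z$, for a constant $\alpha\in[0,1]$;
\item[(iii)] a stop-loss cover, which replaces $z$ by $z\wedge d$ and $(z-d)_+$, for a constant $d\ge0$.
\end{itemize}
A treaty is replicable if it is a locally uniform limit of programmes.
\end{definition}

Replicable treaties are monotone. Because of (i) and (ii), convex combinations of programmes are programmes. Since (ii) can create zero entries, a programme remains one if some of its lines are set to zero.

Let $(\Omega,\scrF,\bbP)$ be a probability space, and let $X$ and $Y$ be integrable random vectors with values in $\bbR^n_+$ and $\bbR^m_+$. The \emph{basis risk} of $Y$ is
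\begin{equation}\label{eq:basis}
\calB(X,Y)=\inf\big\{\bbE|(Y-G(X))_+| \ :\ G:\bbR^n_+\to\bbR^m_+\text{ is a programme}\big\}.
\end{equation}
We do not assume that $Y$ is a function of $X$, so random treaties are included. If $|Y|=|X|$, the expectation in \eqref{eq:basis} equals $\frac12\bbE|Y-G(X)|$. For two parties this is the mean absolute error in the indemnity.

A \emph{capacity} will always mean an increasing function $\phi:\scrF\to\bbR_+$ with $\phi(\varnothing)=0$ that is submodular, i.e.\ $\phi(U\cup V)+\phi(U\cap V)\le\phi(U)+\phi(V)$. When $\Omega$ is finite, $\scrF$ consists of all subsets. For a non-negative random variable $Z$ and a non-negative random vector $W$, put
\begin{equation}\label{eq:choquet}
\rho_\phi(Z)=\int_0^\infty\phi(Z>t)\,dt,\qquad K_\phi(W)=\sum_i\rho_\phi(W_i).
\end{equation}
We call $K_\phi(W)$ the \emph{total capital}. We use two standard facts; see \cite{Denneberg,Edmonds}.
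\begin{itemize}
\item[(F1)] The functional $\rho_\phi$ is increasing, positively homogeneous and subadditive, and $\rho_\phi(Z)=\rho_\phi(Z\wedge d)+\rho_\phi((Z-d)_+)$ for $d\ge0$.
\item[(F2)] Let $\Omega$ be finite and $\phi(\Omega)=1$, and extend $\rho_\phi$ to real-valued functions by $\rho_\phi(Z+c)=\rho_\phi(Z)+c$. For every $Z$ there is a probability $Q\le\phi$ with $Q(Z>t)=\phi(Z>t)$ for all $t$. Thus $\bbE_Q[Z']\le\rho_\phi(Z')$ for all $Z'$, with equality if $Z'$ is an increasing function of $Z$.
\end{itemize}
By (F1), every programme $G$ satisfies
\begin{equation}\label{eq:prog}
K_\phi(G(X))\le K_\phi(X).
\end{equation}
If $\phi\le\bbP$, then $\phi(U)\le\phi(V)+\bbP(U\setminus V)$ for all events $U,V$. Integrating this over level sets gives, for non-negative integrable vectors $W,W'$ of equal length,
\begin{equation}\label{eq:lip}
K_\phi(W)\le K_\phi(W')+\bbE|(W-W')_+|.
\end{equation}

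\section{Duality for the basis risk}\label{sec:duality}

\begin{theorem}\label{thm:duality}
For all integrable random vectors $X$ in $\bbR^n_+$ and $Y$ in $\bbR^m_+$,
\begin{equation}\label{eq:duality}
\calB(X,Y)=\sup\big\{K_\phi(Y)-K_\phi(X)\ :\ \phi\text{ is a capacity and }\phi\le\bbP\big\}.
\end{equation}
\end{theorem}

\begin{remark}
The bound $\phi\le\bbP$ says that any missing layer can be obtained from outside at a cost equal to its expected value. The proof first builds a programme that makes use of such additional layers, and then withdraws them. By monotonicity, the resulting shortfall is at most the amount withdrawn, regardless of how often that amount was reused along the way. \fin
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
By \eqref{eq:prog} and \eqref{eq:lip}, we have $K_\phi(Y)-K_\phi(X)\le\bbE|(Y-G(X))_+|$ for every programme $G$ and every capacity $\phi\le\bbP$. We prove the opposite inequality in four steps.

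\step{Step 1. Reduction to a finite algebra.}
By \eqref{eq:contr} and \eqref{eq:lip}, each side of \eqref{eq:duality} changes by at most $\bbE|X-X'|+\bbE|Y-Y'|$ when $(X,Y)$ is replaced by $(X',Y')$. We may therefore assume that $X$ and $Y$ take finitely many values. Let $\calA$ be the finite algebra that they generate. For a capacity $\phi\le\bbP$ on $\calA$, define
\[
\tilde\phi(A)=\min_{U\in\calA}\{\phi(U)+\bbP(A\setminus U)\},\qquad A\in\scrF.
\]
This function is increasing, is bounded by $\bbP$, and agrees with $\phi$ on $\calA$. It is submodular, because $\phi$ is and
\[
\bbP\big((A\cup A')\setminus(U\cup U')\big)+\bbP\big((A\cap A')\setminus(U\cap U')\big)\le\bbP(A\setminus U)+\bbP(A'\setminus U'),
\]
an inequality that holds pointwise for the indicators. It is thus enough to show $\calB(X,Y)\le c$, where $c$ is the maximum of $K_\phi(Y)-K_\phi(X)$ over the capacities $\phi\le\bbP$ on $\calA$.

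\step{Step 2. The dual linear programme.}
Let $\calA'=\calA\setminus\{\varnothing\}$, let $e_U$ be the unit vectors of $\bbR^{\calA'}$, and put $e_\varnothing=0$. For $U\in\calA'$, let $a_U$ be the sum over $i$ of the lengths of the intervals $\{t\ge0:\{X_i>t\}=U\}$. Define $b_U$ from $Y$ in the same way. Then $K_\phi(Y)-K_\phi(X)=\langle b-a,\phi\rangle$. A \emph{move} is a vector of one of the forms
\[
e_{U\cup V}+e_{U\cap V}-e_U-e_V\quad(U\not\subset V,\ V\not\subset U),\qquad\qquad e_U-e_V\quad(U\subsetneq V),
\]
with $U,V\in\calA$. A vector $\phi\in\bbR^{\calA'}$ is a capacity if and only if $\langle v,\phi\rangle\le0$ for every move $v$. Together with $\phi\le\bbP$, these constraints define a non-empty compact polytope. Linear programming duality therefore gives numbers $\kappa_v\ge0$ and a vector $\xi\ge0$ with
\begin{equation}\label{eq:LP}
b=a+\xi+\sum_v\kappa_vv,\qquad\sum_{U}\xi_U\bbP(U)=c.
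\end{equation}

\step{Step 3. Fix $\delta>0$ and let $W=((\xi_U+\delta)1_U)_{U\in\calA'}$. There is a programme $\tilde G$ with $\tilde G(X,W)\ge Y$.}
Call $s\in\bbR_+^{\calA'}$ \emph{covered} if some programme, applied to $(X,W)$, produces a list that has a separate entry $Z_U\ge s_U1_U$ for each $U\in\calA'$, and possibly further entries. Cutting each $X_i$ at its values produces multiples of the indicators of its level sets. Pooling them with the entries of $W$ shows that $a+\xi+\delta\mathbf 1$ is covered, where $\mathbf 1=\sum_Ue_U$.

Suppose that $s$ is covered, $v$ is a move, $\varepsilon>0$ and $s+\varepsilon v\ge0$. Then $s+\varepsilon v$ is covered. Indeed, for a move of the first form we take the share $\varepsilon/s_U$ of $Z_U$ and the share $\varepsilon/s_V$ of $Z_V$, and pool them into $Z\ge\varepsilon(1_U+1_V)$. As in \eqref{eq:uncross}, we have $Z\wedge\varepsilon\ge\varepsilon1_{U\cup V}$ and $(Z-\varepsilon)_+\ge\varepsilon1_{U\cap V}$, and we add these two parts to $Z_{U\cup V}$ and $Z_{U\cap V}$. For a move of the second form we transfer the share $\varepsilon/s_V$ of $Z_V$ to $Z_U$. Amounts destined for the empty set are put aside.

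Now run $N$ rounds, in each of which every move $v$ with $\kappa_v>0$ is performed once, with $\varepsilon=\kappa_v/N$. By \eqref{eq:LP}, between rounds the vector $s$ lies on the segment from $a+\xi+\delta\mathbf 1$ to $b+\delta\mathbf 1$, so all its coordinates are at least $\delta$. Within a round, no coordinate changes by more than $\sum_v\kappa_v/N$. For large $N$ all steps are therefore admissible, and $b+\delta\mathbf 1$ is covered.

Finally, $Y_j=\sum_Ub_{jU}1_U$, where $b_{jU}$ is the contribution of $Y_j$ to $b_U$. Give party $j$ the share $b_{jU}/(b_U+\delta)$ of each $Z_U$, and give all that is left to the first party. This defines $\tilde G$.

\step{Step 4. Withdrawal of the additional layers.}
The map $G(x)=\tilde G(x,0)$ is a programme. Since $\tilde G$ is a monotone treaty, the vector $\tilde G(X,W)-G(X)$ is non-negative and its components add up to $|W|$. Hence
\[
\bbE|(Y-G(X))_+|\le\bbE|W|\le c+\delta|\calA'|,
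\]
and we let $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:criterion}
A treaty $F$ is replicable if and only if
\begin{equation}\label{eq:test}
K_\phi(F(X))\le K_\phi(X)
\end{equation}
for every finite set $\Omega$, every capacity $\phi$ on $\Omega$ and every $X:\Omega\to\bbR^n_+$.
\end{corollary}
\begin{proof}
Necessity follows from \eqref{eq:prog}, since $K_\phi$ is continuous when $\Omega$ is finite. Conversely, assume \eqref{eq:test} and let $X$ be uniformly distributed on a finite subset of $\bbR^n_+$. Theorem~\ref{thm:duality} gives $\calB(X,F(X))=0$, so $F$ can be approximated by programmes on every finite set. As programmes are $1$-Lipschitz, so is $F$. Approximation on finer and finer finite nets of larger and larger balls then gives locally uniform convergence.
\end{proof}

A programme has no cycles, whereas losses in a retrocession market may return to a company that ceded them \cite{KM}. To allow for this, we define a \emph{network} to be a finite set of nodes, each carrying a treaty, together with a bijection from the $n$ claims and all node outputs to the $m$ parties and all node inputs. We call the matched pairs \emph{connections}. The network \emph{settles} a treaty $F$ if, for every $x$, finite non-negative amounts can be put on the connections in such a way that the claims carry $x$, the parties receive $F(x)$, and each node's treaty maps its inputs to its outputs. These amounts need not be unique.

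Let $\Omega$ be finite and $X:\Omega\to\bbR^n_+$, and choose such amounts for each $X(\omega)$. Write $H^\nu$ for the treaty at node $\nu$ and $W^\nu$ for its input vector. Each connection has one origin and one destination, so that
\begin{equation}\label{eq:network}
K_\phi(F(X))-K_\phi(X)=\sum_\nu\big[K_\phi(H^\nu(W^\nu))-K_\phi(W^\nu)\big].
\end{equation}
Combined with Corollary~\ref{cor:criterion}, this shows that spirals can be unwound.

\begin{corollary}\label{cor:spiral}
A treaty settled by a network of replicable treaties is replicable.
\end{corollary}

\begin{remark}
One cannot restrict \eqref{eq:test} to concave distortions of a probability, because every monotone treaty passes those tests. It is enough to see this for the expected shortfall, $\min_{t\ge0}\{t+\alpha^{-1}\bbE(Z-t)_+\}$. If $t_i$ is the minimizer for $X_i$, one uses the threshold $F_j(t_1,\ldots,t_n)$ for $F_j(X)$ and applies \eqref{eq:contr}. \fin
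\end{remark}

\section{Two lines and efficient treaties}\label{sec:efficient}

For two risks, a capacity can be dominated by a coupling of its marginals. For the distribution function used in the following proof, see also Scarsini \cite{Scarsini}.

\begin{proposition}\label{prop:two}
Let $\phi$ be a capacity on a finite set $\Omega$ with $\phi(\Omega)=1$, and let $Z=(Z_1,Z_2):\Omega\to\bbR^2$. If $h_1,\ldots,h_m$ are increasing real functions on the grid $Z_1(\Omega)\times Z_2(\Omega)$ with $\sum_jh_j(z)=z_1+z_2$, then
\begin{equation}\label{eq:two}
\sum_j\rho_\phi(h_j(Z))\le\rho_\phi(Z_1)+\rho_\phi(Z_2).
\end{equation}
In particular, every monotone treaty with two lines is replicable.
\end{proposition}
\begin{proof}
For a subset $D$ of the grid, put $\psi(D)=1-\phi(Z\notin D)$. The function $\psi$ is increasing and supermodular. Let $D_{k,l}$ be the rectangle formed by the $k$ smallest values of $Z_1$ and the $l$ smallest values of $Z_2$. The union of $D_{k-1,l}$ and $D_{k,l-1}$ is contained in $D_{k,l}$, and their intersection is $D_{k-1,l-1}$. Hence
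\[
\psi(D_{k,l})-\psi(D_{k-1,l})-\psi(D_{k,l-1})+\psi(D_{k-1,l-1})\ge0.
\]
These numbers are the masses of a probability $\pi$ on the grid with $\pi(D_{k,l})=\psi(D_{k,l})$. In particular $\pi(z_i>t)=\phi(Z_i>t)$ for all $t$, and so $\int z_i\,d\pi=\rho_\phi(Z_i)$.

We claim that $\psi(D)\ge\pi(D)$ for every lower set $D$, and argue by induction on the number of its maximal points. If there is at most one, we have equality. Otherwise, let $D''$ be the rectangle below the rightmost maximal point and $D'$ the union of the rectangles below the others. Then $D'\cap D''$ is again one of the $D_{k,l}$, and
\[
\psi(D)\ge\psi(D')+\psi(D'')-\psi(D'\cap D'')\ge\pi(D')+\pi(D'')-\pi(D'\cap D'')=\pi(D).
\]
Taking $D=\{h_j\le t\}$ gives $\phi(h_j(Z)>t)\le\pi(h_j>t)$, so that $\rho_\phi(h_j(Z))\le\int h_j\,d\pi$. Summing over $j$ proves \eqref{eq:two}. The last statement follows from Corollary~\ref{cor:criterion}, after normalizing $\phi$.
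\end{proof}

We now turn to optimal treaties. A \emph{market} is a directed acyclic graph with vertices $1,\ldots,n$ and edge set $\calE$. An edge $(v,w)$ means that $v$ may cede losses to $w$. Vertex $v$ starts with an integrable claim $X_v\ge0$, which is zero for a pure reinsurer. No further assumption is made on the distribution of $X$.

\begin{definition}
A market treaty is a random vector $R=(R_e)_{e\in\calE}\ge0$ whose net losses
\begin{equation}\label{eq:net}
Z_v=X_v+\sum_{(u,v)\in\calE}R_{(u,v)}-\sum_{(v,w)\in\calE}R_{(v,w)}
\end{equation}
are non-negative. A market treaty $R'$ with net losses $Z'$ improves $R$ if $R'_e\cx R_e$ for all edges and $Z'_v\cx Z_v$ for all vertices. We call $R$ efficient if, for every improvement $R'$, each $Z_v'$ has the same distribution as $Z_v$.
\end{definition}

A market treaty may depend on all claims and on external randomness. An improvement keeps all expected value premiums and all limits on payments, and harms no risk-averse participant. Note that $Z_v\le|X|$, and also $R_e\le|X|$. The latter follows by summing \eqref{eq:net} over the tail of $e$ and all its ancestors.

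\begin{theorem}\label{thm:efficient}
Every market treaty is improved by a deterministic market treaty whose net losses equal $F(X)$ almost surely, for some replicable treaty $F$. The net losses of every efficient market treaty are themselves of this form.
\end{theorem}

The first step of the proof uses the kind of inequality that defines completely accretive operators \cite{BC}. The second passes from convex costs to the convex order, in the spirit of \cite{CDG}.

\begin{proof}
Call $\Phi(z,r)=\sum_vu_v(z_v)+\sum_ec_e(r_e)$ a \emph{cost} if all $u_v$ and $c_e$ are convex Lipschitz functions on $\bbR$. For $\varepsilon>0$ and $x\in\bbR^n_+$, minimize
\begin{equation}\label{eq:pointwise}
\Phi(z,r)+\varepsilon\sum_vz_v^2+\varepsilon\sum_er_e^2
\end{equation}
over the vectors $z,r\ge0$ that are related to $x$ as in \eqref{eq:net}. The feasible set is a non-empty polytope that varies continuously with $x$. Hence there is a unique minimizer $(z^\varepsilon(x),r^\varepsilon(x))$, and it is continuous in $x$.

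\step{Step 1. The treaty $z^\varepsilon$ is replicable.}
The objective is finite and convex and the constraints are affine, so Lagrange multipliers $p_v$ for the equations \eqref{eq:net} exist \cite[Theorem 28.2]{Rockafellar}. Thus $z^\varepsilon_v(x)$ minimizes $u_v(t)+\varepsilon t^2-p_vt$ over $t\ge0$. Likewise, for $e=(v,w)$, the payment $r^\varepsilon_e(x)$ minimizes $c_e(t)+\varepsilon t^2-(p_v-p_w)t$ over $t\ge0$. It follows that
\[
z_v^\varepsilon(x)=\alpha_v(p_v),\qquad r^\varepsilon_e(x)=\beta_e(p_v-p_w),
\]
where the functions $\alpha_v$ and $\beta_e$ do not depend on $x$, are increasing, and have Lipschitz constant at most $1/(2\varepsilon)$.

To verify \eqref{eq:test}, let $x$ be a function on a finite set carrying a capacity $\phi$, which we may take to have total mass one. Choose multipliers in each scenario, and regard $p_v$, $z_v=z_v^\varepsilon(x)$ and $r_e=r_e^\varepsilon(x)$ as functions of the scenario. Let $Q_v$ be the probability that (F2) associates with $p_v$. For an edge $e=(v,w)$, the two functions
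\[
s-\varepsilon\beta_e(s-t)\qquad\text{and}\qquad t+\varepsilon\beta_e(s-t)
\]
are increasing in $(s,t)$ and add up to $s+t$. By (F2) and Proposition~\ref{prop:two},
\begin{align*}
\bbE_{Q_v}[p_v-\varepsilon r_e]+\bbE_{Q_w}[p_w+\varepsilon r_e]&\le\rho_\phi(p_v-\varepsilon r_e)+\rho_\phi(p_w+\varepsilon r_e)\\
&\le\rho_\phi(p_v)+\rho_\phi(p_w)=\bbE_{Q_v}[p_v]+\bbE_{Q_w}[p_w].
\end{align*}
Hence $\bbE_{Q_w}[r_e]\le\bbE_{Q_v}[r_e]$. Since $z_v$ is an increasing function of $p_v$, we obtain
\[
K_\phi(z)=\sum_v\bbE_{Q_v}[z_v]=\sum_v\bbE_{Q_v}[x_v]+\sum_{e=(v,w)}\big(\bbE_{Q_w}[r_e]-\bbE_{Q_v}[r_e]\big)\le K_\phi(x),
\]
and Corollary~\ref{cor:criterion} applies.

\step{Step 2. Existence of the improvement.}
Let $\calR\subset L^1$ be the set of market treaties that are measurable functions of $X$ and whose net losses almost surely equal $F(X)$ for some replicable $F$. This set is convex and contains $0$. It is closed in norm, because by the Arzel\`a--Ascoli theorem every sequence of replicable treaties has a subsequence with a replicable limit. All components of its elements are bounded by $|X|$, so $\calR$ is weakly compact.

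Fix a market treaty $R$ with net losses $Z$. For a cost $\Phi$ and $R'\in\calR$ with net losses $Z'$, put
\[
J_\Phi(R')=\bbE[\Phi(Z',R')]-\bbE[\Phi(Z,R)].
\]
This functional is convex and norm continuous, hence weakly lower semi-continuous. We need one $R'\in\calR$ with $J_\Phi(R')\le0$ for all costs $\Phi$.

Suppose that there is none. By compactness there are costs $\Phi_1,\ldots,\Phi_N$ and $\gamma>0$ with $\max_kJ_{\Phi_k}\ge\gamma$ on $\calR$. The convex set
\[
\{y\in\bbR^N:\text{ some }R'\in\calR\text{ has }J_{\Phi_k}(R')\le y_k\text{ for all }k\}
\]
is then disjoint from $(-\infty,\gamma)^N$. Separating the two sets gives a convex combination $\Phi$ of the $\Phi_k$ with $J_\Phi\ge\gamma$ on $\calR$. This $\Phi$ is a cost, and $r^\varepsilon(X)\in\calR$ by Step~1. By minimality in \eqref{eq:pointwise} and the Lipschitz property of $\Phi$, there is a constant $C$, independent of $\varepsilon$, such that
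\[
\Phi(z^\varepsilon(X),r^\varepsilon(X))-\Phi(Z,R)\le C\min\{\varepsilon|X|^2,|X|\}.
\]
The expectation of the right-hand side tends to zero with $\varepsilon$, which contradicts $J_\Phi\ge\gamma$.

\step{Step 3. Efficient treaties.}
Let $R$ be efficient and let $R'$ be the improvement from Step~2. By convexity, $(R+R')/2$ also improves $R$. Hence $Z_v$, $Z_v'$ and $(Z_v+Z_v')/2$ have the same distribution. Taking expectations of the strictly convex function $\sqrt{1+t^2}$ shows that $Z_v=Z_v'$ almost surely.
\end{proof}

\begin{remark}
By dominated convergence, the net losses in Theorem~\ref{thm:efficient} have zero basis risk. If only one vertex has a claim, they are increasing functions of that claim, and we recover the comonotone improvement of non-negative allocations. The approximating programmes reproduce the net losses by means of their own intermediate pools; they need not follow the edges of the market. \fin
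\end{remark}

\section{Limits of replication}\label{sec:limits}

For two parties and $|Y|=|X|$, a 50\% quota share on the aggregate claim gives
\begin{equation}\label{eq:trivial}
\calB(X,Y)\le\tfrac12\bbE|X|.
\end{equation}
Equality holds if an independent fair coin decides which party pays all claims. We show that a deterministic no-sabotage treaty can be almost as far from every programme as this coin toss.

\begin{theorem}\label{thm:half}
There is a constant $C$ with the following property. For every $n\ge2$ there are a monotone two-party treaty $F$ with $n$ lines and a claim vector $X$ with $|X|=1$ such that
\[
\calB(X,F(X))\ge\frac12-C\,\frac{\log n}{n^{1/6}}.
\]
In this treaty, the reinsurer pays the largest of the totals of finitely many subportfolios.
\end{theorem}

The capacity in the proof is the rank function of a Reed--Muller code. Such ranks were used for circuit lower bounds by Smolensky \cite{Smolensky}, and the near invariance of the rate under restriction to subspaces is the nesting property exploited in \cite{RP}.

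\begin{proof}
We may assume that $n$ is large. Let $q=2^c$ be the largest power of two with $q^2\le n$, and let $d=2s+1$ be the smallest odd integer with $d\ge q^{2/3}$.

\step{Step 1. The claims and the treaty.}
Let $\bbP$ be uniform on $\Omega=\bbF_2^d$. For $\omega\in\Omega$, regard $p_\omega(t)=\sum_{j=1}^d\omega_jt^{j-1}$ as a polynomial over $\bbF_q$. We index $q^2$ of the lines by the pairs $(t,y)\in\bbF_q^2$ and put
\[
X_{t,y}=q^{-1}1_{A_{t,y}},\qquad A_{t,y}=\{\omega:p_\omega(t)=y\}.
\]
All other lines have zero claims. For fixed $t$ the map $\omega\mapsto p_\omega(t)$ is $\bbF_2$-linear, so the non-empty sets $A_{t,y}$ partition $\Omega$ into affine subspaces of codimension at most $c$. In particular $|X|=1$.

Let $M$ be the set of $\omega$ with at most $s$ coordinates equal to one, and define
\[
f(x)=\max_{\omega\in M}\sum_{t\in\bbF_q}x_{t,p_\omega(t)},\qquad F(x)=(|x|-f(x),f(x)).
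\]
As a maximum of subportfolio totals, $f$ satisfies \eqref{eq:nosab}. We have $f(X)=1$ on $M$. Two distinct polynomials of degree less than $d$ agree at fewer than $d$ points, so $f(X)\le d/q$ on $M^c$.

\step{Step 2. The capacity.}
Let $P$ be the space of multilinear polynomials of degree at most $s$ in $d$ variables over $\bbF_2$. Its dimension is $\sum_{j\le s}\binom dj=2^{d-1}$. Put
\[
\phi(U)=2^{-d}\dim\{g|_U:g\in P\}.
\]
Up to the factor $2^{-d}$, this is the rank of the evaluation functionals at the points of $U$. Hence $\phi$ is a capacity and $\phi\le\bbP$.

A non-zero $g\in P$ does not vanish on all of $M$: choose a monomial of $g$ with a minimal set of variables, and evaluate $g$ at the indicator vector of that set. Thus $\phi(M)=1/2$. Since $P$ is invariant under translations and $M^c=M+(1,\ldots,1)$, we also have $\phi(M^c)=1/2$. Therefore
\begin{equation}\label{eq:out}
K_\phi(F(X))\ge\Big(1-\frac dq\Big)\phi(M^c)+\phi(M)=1-\frac d{2q}.
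\end{equation}

\step{Step 3. The capital of the claims.}
Let $A$ be an affine subspace of codimension $c'\le c$. In affine coordinates on $A$, the restrictions of the elements of $P$ have degree at most $s$. Writing $B_k$ for a binomial variable with parameters $k$ and $1/2$, we get
\[
\frac{\phi(A)}{\bbP(A)}\le2^{-(d-c')}\sum_{j\le s}\binom{d-c'}{j}=\Pr(B_{d-c'}\le s)\le\Pr(B_d\le s+c)\le\frac12+\frac c{\sqrt d},
\]
because no value of $B_d$ has probability above $d^{-1/2}$. Summing over the lines gives $K_\phi(X)\le\frac12+c/\sqrt d$. Together with \eqref{eq:out} and Theorem~\ref{thm:duality}, this yields
\[
\calB(X,F(X))\ge\frac12-\frac d{2q}-\frac c{\sqrt d}.
\]
Both error terms are $O(q^{-1/3}\log q)$, and $\sqrt n/2<q\le\sqrt n$.
\end{proof}

\begin{remark}
By \eqref{eq:contr}, the quantity $\calB(X,F(X))$ is continuous in $X\in L^1$. Adding small independent positive noise shows that the constant $1/2$ in \eqref{eq:trivial} remains optimal for monotone treaties if, as in \cite{AAG}, the claims are required to have a density. \fin
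\end{remark}

By Proposition~\ref{prop:two} and Corollary~\ref{cor:spiral}, classical contracts generate the same limits as all monotone treaties with two lines. One might hope that some other bounded number of lines is enough to generate all monotone treaties, in analogy with Kolmogorov's superposition theorem. This is not the case.

\begin{theorem}\label{thm:nobasis}
For every $k\ge1$ there is a monotone two-party treaty with at most $12k+3$ lines that is not a pointwise limit of treaties settled by networks of monotone treaties with at most $k$ lines each. The networks may have cycles, and their nodes may have any number of outputs.
\end{theorem}

The proof is given in Appendix~\ref{app}.

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:four}
Let $x_1,\ldots,x_4$ be the losses of four consecutive periods, and consider the following cover against two bad periods in a row:
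\[
f(x)=\max\{x_1\wedge x_2,\ x_2\wedge x_3,\ x_3\wedge x_4\}.
\]
It satisfies \eqref{eq:nosab}. Let $F$ be the corresponding treaty. Suppose that a uniformly chosen pair $\{i,j\}$ of periods has unit losses, and that the other two periods have none.

We associate with the scenario $\{i,j\}$ the edge of the complete graph on $\{1,2,3,4\}$ that joins the two \emph{other} vertices. Let $6\phi(U)$ be the largest size of a forest among the edges associated with $U$. This is a matroid rank function, so $\phi$ is a capacity with $\phi\le\bbP$. Each event $\{X_i=1\}$ corresponds to a triangle, whence $K_\phi(X)=8/6$. The indemnity $f(X)$ equals one in the scenarios $12,23,34$ and zero in the scenarios $13,14,24$, and both triples correspond to spanning trees. Hence $\rho_\phi(f(X))=3/6$ and $\rho_\phi(2-f(X))=6/6$, and Theorem~\ref{thm:duality} gives $\calB(X,F(X))\ge1/6$.

The programme with indemnity $(x_1+x_2-1)_++(x_3+x_4-1)_+$ is wrong only in the scenario $23$, and there by one unit. The basis risk is therefore exactly $1/6$. The matroid used here is Brualdi's example of one that is not base orderable \cite{Brualdi}. \fin
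\end{example}

\begin{example}
In largest claims reinsurance, the reinsurer pays the $k$ largest of $n$ claims. The map $(x_1,x_2)\mapsto(x_1\wedge x_2,x_1\vee x_2)$ is replicable by Proposition~\ref{prop:two}, and repeated use of it sorts the claims. By Corollary~\ref{cor:spiral}, this treaty is replicable. Like the treaty in Theorem~\ref{thm:half}, it pays a maximum of subportfolio totals, so replicability depends on how the subportfolios overlap. \fin
\end{example}

\begin{example}
The single-insurer model of \cite{AAG} is a market with one vertex for each line and two further vertices, the insurer and the reinsurer. Line $i$ passes $R_i$ to the reinsurer and $X_i-R_i$ to the insurer. Its net loss is zero, and remains so under any improvement. Suppose that the objective and the constrained quantities are increasing, with respect to the convex order, in the variables $R_i$, $X_i-R_i$, $\sum_iR_i$ and $\sum_i(X_i-R_i)$, and that the constraints are upper bounds. Then Theorem~\ref{thm:efficient} allows us to restrict the problem to treaties under which the total losses of the two parties are replicable. This covers the variance and CVaR problems of \cite{AAG,SW}, as well as their variants with variance or concave distortion premiums.

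In the last example of \cite[Section 6]{AAG}, several insurers prescribe the distributions of their retained losses, and one reinsurer minimizes the variance of its total payment. Suppose that each insurer also accepts a retained loss that is smaller than its target in convex order. Then Theorem~\ref{thm:efficient} shows that the reinsurer loses nothing by using deterministic treaties with replicable net losses. We make no such claim when the targets have to be met exactly. \fin
\end{example}

\section{Conclusion and Outlook}\label{sec:conc}
The distance of a joint treaty from the classical contracts is determined by a capital test. Treaties that are efficient for the convex order in an acyclic market pass this test, so that dependence on all claims does not force risk-averse parties to use new instruments. The no-sabotage condition ensures replicability for two lines, but not for four. For two parties and many lines, it gives asymptotically no better worst-case guarantee than a 50\% quota share.

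Several questions remain. We do not know whether every monotone treaty with three lines is replicable. Our proofs give no useful bound on the number of contracts needed for a given precision, and such a bound in the setting of Theorem~\ref{thm:efficient} would be of practical interest. The limit $1/2$ in Theorem~\ref{thm:half} is sharp, but we do not claim that the rate is. Finally, it would be interesting to know whether the same limit holds for the larger classes of networks in Theorem~\ref{thm:nobasis}.

\appendix
\section{Proof of Theorem~\ref{thm:nobasis}}\label{app}
We look for a total capital that no monotone treaty with $k$ lines can increase, but that some treaty with more lines does increase. We start from the rank function of a free spike \cite{Oxley} and lower it on more sets than $k$ lines can detect. A related use of relaxations of matroids appears in \cite{MNW}. In this appendix we use the notation \eqref{eq:choquet} for arbitrary set functions on a finite set that vanish at $\varnothing$. The functional $K_\phi$ is then still continuous, and \eqref{eq:network} still holds.

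Let $r=4k+1$ and $\Omega=\{a_1,b_1,\ldots,a_r,b_r\}$. Write $\ell(U)$ for the number of pairs $\{a_j,b_j\}$ that meet $U$, and let $C_i=\{b_i\}\cup\{a_j:j\ne i\}$ for $i=1,\ldots,r$. Define
\begin{gather*}
\phi_0(U)=\min\{|U|,\ \ell(U)+1,\ r\},\\
\phi_i(U)=\phi_0(U)-1_{\{U=C_i\}},\qquad\phi(U)=\phi_0(U)-\frac1k\sum_{i=1}^r1_{\{U=C_i\}}.
\end{gather*}

\step{Step 1. For $1\le i\le r$, every monotone treaty $H$, with any number of lines, satisfies $K_{\phi_i}(H(W))\le K_{\phi_i}(W)$ for all non-negative $W$ on $\Omega$.}
Add a point $w$ to $\Omega$. Let $\mathcal N$ be the family consisting of $C_i$ and the $r$ triples $\{w,a_j,b_j\}$, and put
\[
\gamma(T)=|T|-\sum_{N\in\mathcal N}1_{\{N\subset T\}},\qquad T\subset\Omega\cup\{w\}.
\]
This function is submodular. Fix $U\subset\Omega$. On sets without $w$ we have $\gamma(T)=|T|-1_{\{C_i\subset T\}}$, which is increasing in $T$. On sets with $w$ we have $\gamma(T)=1+\ell(T)-1_{\{C_i\subset T\}}$, whose minimum over $T\supset U$ is $\min\{\ell(U)+1,r\}$. Since $|C_i|=r$, it follows that
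\begin{equation}\label{eq:min}
\min_{T\supset U}\gamma(T)=\min\{|U|-1_{\{C_i\subset U\}},\ \ell(U)+1,\ r\}=\phi_i(U).
\end{equation}

If $T$ and $T'$ are minimizers for $U$ and $U'\supset U$, then
\[
\gamma(T\cap T')\le\gamma(T)+\gamma(T')-\gamma(T\cup T')\le\gamma(T),
\]
so $T\cap T'$ is a minimizer for $U$. Hence there is a smallest minimizer $T(U)$, it increases with $U$, and $T(\varnothing)=\varnothing$. Define a vector $\hat W$ on $\Omega\cup\{w\}$ by
\[
\hat W_l=\int_0^\infty1_{T(\{W_l>t\})}\,dt.
\]
Then $\{\hat W_l>t\}=T(\{W_l>t\})$ for $t\ge0$. Thus $\hat W\ge W$ on $\Omega$ and $K_\gamma(\hat W)=K_{\phi_i}(W)$. As $H(\hat W)\ge H(W)$ on $\Omega$, equation \eqref{eq:min} gives $K_{\phi_i}(H(W))\le K_\gamma(H(\hat W))$.

It remains to show that $K_\gamma(H(\hat W))\le K_\gamma(\hat W)$. With minima taken by components,
\[
K_\gamma(\hat W)=\sum_\omega|\hat W(\omega)|-\sum_{N\in\mathcal N}\big|\min_N\hat W\big|,
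\]
and likewise for $H(\hat W)$. Applying $H$ leaves the first sum unchanged. It does not decrease the second, because $|\min_NH(\hat W)|\ge|H(\min_N\hat W)|=|\min_N\hat W|$.

\step{Step 2. Every monotone treaty $H$ with at most $k$ lines satisfies $K_\phi(H(W))\le K_\phi(W)$ for all non-negative $W$ on $\Omega$.}
The level sets of a function are nested, and the $C_i$ are distinct sets of equal size. Hence at most $k$ of the $C_i$ occur as level sets of components of $W$. Choose a set $I\subset\{1,\ldots,r\}$ of size $k$ that contains their indices, and put $\phi_I=k^{-1}\sum_{i\in I}\phi_i$. Then $\phi\le\phi_I$, with equality on all level sets of components of $W$. By Step~1,
\[
K_\phi(H(W))\le K_{\phi_I}(H(W))\le K_{\phi_I}(W)=K_\phi(W).
\]

\step{Step 3. There are a monotone two-party treaty $F$ with at most $3r$ lines and a claim vector $X$ on $\Omega$ such that $K_\phi(F(X))>K_\phi(X)$.}
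Choose $h$ with $r<2^h\le2r$ and distinct non-zero vectors $v_1,\ldots,v_r\in\bbF_2^h$. For $\theta\in\bbF_2^h$, let $L_\theta$ be the union of the pairs $\{a_j,b_j\}$ with $\theta\cdot v_j=1$. Each pair lies in $L_\theta$ for half of the values of $\theta$, and two distinct pairs both do for a quarter of them. Let $X$ consist of the $r+2^h\le3r$ components
\[
1_{C_i}\quad(i=1,\ldots,r),\qquad\qquad4\cdot2^{-h}\,1_{L_\theta}\quad(\theta\in\bbF_2^h).
\]
We have $\phi(C_i)=r-1/k$ and $\phi(L_\theta)\le\ell(L_\theta)+1$, so that
\begin{equation}\label{eq:in}
K_\phi(X)\le r\Big(r-\frac1k\Big)+4\Big(\frac r2+1\Big)=r^2+2r-\frac1k.
\end{equation}

Next, $|X(a_j)|=r+1$ and $|X(b_l)|=3$. Moreover $|X(a_j)\wedge X(b_l)|=2$ for all $j$ and $l$: the two groups of lines contribute $0$ and $2$ if $j=l$, and $1$ and $1$ otherwise. The function
\[
f(x)=\max_j|x\wedge X(a_j)|
\]
satisfies \eqref{eq:nosab}. The corresponding treaty has $F(X(a_j))=(0,r+1)$ and $F(X(b_l))=(1,2)$. The non-empty level sets of the components of $F(X)$ are $\Omega$, $\{a_1,\ldots,a_r\}$ and $\{b_1,\ldots,b_r\}$, and $\phi$ equals $r$ on each of them. Hence $K_\phi(F(X))=r+r(r+1)=r^2+2r$, which exceeds the bound in \eqref{eq:in}.

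\medskip
By Step~2 and \eqref{eq:network}, every treaty $G$ settled by a network of monotone treaties with at most $k$ lines satisfies $K_\phi(G(X))\le K_\phi(X)$. This inequality passes to pointwise limits, and $F$ violates it. Since $3r=12k+3$, the proof is complete. \qed

\end{document}
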